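\documentclass[envcountsect,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\aeq}{=_{\downarrow}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}

\title{On the Complexity of Asymmetric Unification for XOR and Abelian Groups with a Homomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymmetric Unification for XOR and Abelian Groups with a Homomorphism}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lynch, Marshall, Meadows, Narendran and Ravishankar proved that asymmetric unification is decidable for xor with a homomorphism, ACUNh, when rewriting is done modulo ACh. They left open the complexity of the problem and its decidability for Abelian groups with a homomorphism, AGh. We show that their problem is PSPACE-complete. The upper bound allows free function symbols, and the lower bound needs only two variables and no constants. Modulo AC, the problem is PSPACE-complete if the rules distribute the homomorphism over sums and NP-complete if they collect it. We then extend decidability to AGh, for which we give a collecting rewrite system modulo AC whose general asymmetric unification problem is NP-complete. Finally, we prove that asymmetric AGh-unification with one free constant is undecidable for every decomposition modulo ACh, and for every decomposition modulo AC in which $h(x+y)$ is reducible.
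\end{abstract}

\section{Introduction}

We study the complexity of asymmetric unification in the presence of a homomorphism over a group operator. The paradigm was introduced by Erbatur et al.~\cite{Erbatur13} for the analysis of cryptographic protocols, where pruning the search depends on certain terms staying in normal form. The equational theory is split into rewrite rules $R$ and background identities $\Delta$. A solution of $s \aeq t$ has to unify $s$ with $t$ without making $t$ reducible. The problem therefore depends on the decomposition $(R,\Delta)$ as well as on the theory.

For xor with a homomorphism, $ACUNh$, Lynch et al.~\cite{LMMNR} list three rewrite systems. The system $R_1$ uses $h(x+y)\to h(x)+h(y)$ modulo $AC$, the system $R_1'$ uses the reverse rule modulo $AC$, and $R_2$ keeps the homomorphism identity in the background theory $ACh$. Ravishankar, Gero and Narendran~\cite{RGN} showed that ground asymmetric unification for $R_1$ is decidable and NP-hard. The main theorem of~\cite{LMMNR} is decidability for $R_2$, which is extended there to free function symbols by the combination method of~\cite{Erbatur14}. Both papers state that the exact complexity is open. Lynch et al.\ also ask whether the problem is decidable for Abelian groups with a homomorphism, $AGh$, modulo $ACh$ or modulo $AC$. This is the theory that motivates their work, since it arises in homomorphic encryption.

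In this paper we prove the following results for general asymmetric unification, that is, for problems that may contain free function symbols.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Decomposition & $ACUNh$ & $AGh$\\ \hline
any, modulo $ACh$ & \ PSPACE-complete\ \ & undecidable\\
any, modulo $AC$, $h(x+y)$ reducible & PSPACE-complete & undecidable\\
$R_1'$ and $G_1'$ respectively, modulo $AC$\ \ & NP-complete & \ NP-complete
\end{tabular}
\end{center}

\noindent
Here $G_1'$ is an analogue of $R_1'$ for Abelian groups, defined in Section~\ref{sec:prelim}. For $ACUNh$ the table is exhaustive: every decomposition modulo $AC$ or $ACh$ has the same irreducible terms as $R_1$, $R_1'$ or $R_2$. For $R_2$, PSPACE-hardness holds with two variables and no free symbols, whereas problems with constants and one variable can be solved in polynomial time. For $AGh$, no choice of rules modulo $ACh$ gives a decidable problem, but a suitable choice modulo $AC$ does.

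The PSPACE upper bound builds on the automata of~\cite{RGN,LMMNR}; for problems with constants it amounts to exploring those automata on the fly. Our treatment of free symbols borrows the guessing of identifications and of a linear order from Baader and Schulz~\cite{BS96}. The NP upper bound rests on a degree bound for linear systems over $\ZZ[h]$ with disequations and sign conditions. Degree bounds for systems without such side conditions are due to Aschenbrenner~\cite{Asch}. The undecidability proof is a reduction from Narendran's theorem on linear equations over $\NN[h]$~\cite{Nar96}. A related result of Dong~\cite{Dong} gives undecidability when some unknowns must be monomials. Irreducibility expresses that constraint for the usual distributing rules modulo $AC$; our reduction does not depend on a particular set of rules.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:irr} describes the irreducible terms. Section~\ref{sec:dec} gives the decision procedures. Section~\ref{sec:hard} proves PSPACE-hardness and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:concl} discusses what remains open. Convergence of the concrete rewrite systems is checked in Appendix~\ref{app}.

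\section{Preliminaries}\label{sec:prelim}

For basic notions of unification and rewriting see~\cite{BaaderSnyder}. The theory $AC$ says that $+$ is associative and commutative, and $ACh$ adds $h(x+y)\approx h(x)+h(y)$. The theory $ACUNh$ consists of $ACh$ together with $x+0\approx x$, $h(0)\approx 0$ and $x+x\approx 0$. The theory $AGh$ has a further unary symbol $-$, and has $x+(-x)\approx 0$ in place of $x+x\approx 0$. All other function symbols are \emph{free}; constants other than $0$ count as free symbols of arity zero. We put $K=\ZZ_2$ for $ACUNh$ and $K=\ZZ$ for $AGh$. Clauses that mention the symbol $-$ apply only to $AGh$.

Terms modulo the theory form a free $K[h]$-module. Its basis elements, called \emph{atoms}, are the variables and the expressions $f(U_1,\ldots,U_k)$, where $f$ is free and the $U_j$ are, inductively, elements of the module. We write $\val{t}$ for the \emph{value} of a term $t$ in this module, and $U^\alpha\in K[h]$ for the component of $U$ at the atom $\alpha$. A \emph{monomial} is an element $h^i\alpha$, and $\supp(U)$ is the set of monomials that have a nonzero coefficient in $U$. We say that $U$ has \emph{degree zero} if all its components lie in $K$. A term is \emph{atomic} if it is a variable or its top symbol is free.

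We rewrite on equivalence classes: $\to_{R/\Delta}$ is $=_\Delta\circ\to_R\circ=_\Delta$, and ``irreducible'' refers to this relation.

\begin{definition}\label{def:dec}
A \emph{decomposition} of $ACUNh$ or $AGh$ is a pair $(R,\Delta)$, where $\Delta$ is $AC$ or $ACh$ and $R$ is a set of rules, valid in the theory and containing no free symbols, such that
\begin{enumerate}
\item $\to_{R/\Delta}$ is terminating, and
\item irreducible terms with the same value are $\Delta$-equal.
\end{enumerate}
\end{definition}

The weak decompositions of~\cite{LMMNR} have these two properties, and their coherence condition ensures that the relation $\to_{R,\Delta}$ used there has the same irreducible terms as $\to_{R/\Delta}$. Extension rules that serve only for coherence, such as $x+(y+x)\to y$ or $h(x)+h(y)+z\to h(x+y)+z$, are implicit in $\to_{R/\Delta}$, and we omit them.

\begin{definition}
A substitution $\sigma$ is an \emph{asymmetric unifier} of $\{s_1\aeq t_1,\ldots,s_k\aeq t_k\}$ if, for every $i$, $\val{s_i\sigma}=\val{t_i\sigma}$ and $(t_i{\downarrow})\sigma$ is irreducible. Here $t{\downarrow}$ denotes a normal form of $t$.
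\end{definition}

All complexity statements concern the existence of an asymmetric unifier. The three systems for $ACUNh$ are
\begin{align*}
R_2&=\{x+x\to 0,\ x+0\to x,\ h(0)\to 0\} &&\text{modulo } ACh,\\
R_1&=R_2\cup\{h(x+y)\to h(x)+h(y)\} &&\text{modulo } AC,\\
R_1'&=R_2\cup\{h(x)+h(y)\to h(x+y)\} &&\text{modulo } AC.
\end{align*}
Let $G$ consist of the rules $x+(-x)\to 0$, $x+0\to x$, $h(0)\to 0$, $-0\to 0$, $-(-x)\to x$ and $-(x+y)\to(-x)+(-y)$. The corresponding systems for $AGh$ are
\begin{align*}
G_2&=G\cup\{h(-x)\to -h(x)\} &&\text{modulo } ACh,\\
G_1&=G_2\cup\{h(x+y)\to h(x)+h(y)\} &&\text{modulo } AC,\\
G_1'&=G\cup\{-h(x)\to h(-x),\ h(x)+h(y)\to h(x+y)\} &&\text{modulo } AC.
\end{align*}
All six are decompositions (Appendix~\ref{app}).

\section{Irreducible Terms}\label{sec:irr}

In any decomposition, irreducibility is preserved by $\Delta$-equality, by taking subterms and by renaming variables. Also, if $t\sigma$ is irreducible then so is $t$. We use these facts without comment.

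A \emph{leaf} of a term is a maximal occurrence of an atomic subterm. Its \emph{degree} is the number of symbols $h$ above it. It is \emph{positive} or \emph{negative} according to whether the number of symbols $-$ above it is even or odd. Two leaves \emph{cancel} if they have the same value and the same degree and, in the case of $AGh$, opposite signs.

\begin{lemma}\label{lem:cancel}
Let $t$ be irreducible in some decomposition. Then $0$ is not an argument of $+$, $-$ or $h$ in $t$, and no two leaves of $t$ cancel.
\end{lemma}
\begin{proof}
Each of $x+0$, $-0$ and $h(0)$ has a subterm with the same value that is not $\Delta$-equal to it. Hence all three are reducible.

Suppose two leaves cancel. They are irreducible and have the same value, so they are $\Delta$-equal. Replace both by one new variable $z$, obtaining $t'$. Since $t$ is $\Delta$-equal to an instance of $t'$, the term $t'$ is irreducible. Its value does not involve $z$. Renaming $z$ to another new variable therefore gives a second irreducible term with the same value. The two terms are not $\Delta$-equal, because $\Delta$-equal terms have the same variables. This contradicts Definition~\ref{def:dec}. \qed
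\end{proof}

\begin{definition}
An $ACUNh$-term is \emph{distributed} if it is $0$ or a sum of terms $h^i(u)$, with $u$ atomic, that have pairwise different values. A term of either theory is \emph{nested} if it is $0$ or a nonempty sum consisting of
\begin{itemize}
\item atomic terms and negated atomic terms, no two of which cancel, and
\item at most one further summand $h(u)$, where $u\neq 0$ is nested.
\end{itemize}
In both cases the arguments of free symbols must have the same form.
\end{definition}

Thus $a+h(b)+h^2(a)$ is distributed, and $a+h(b+h(a))$ is the nested term with the same value. By induction, a distributed term is determined by its value up to $AC$, and so is a nested term.

\begin{lemma}\label{lem:shape}
Let $(R,\Delta)$ be a decomposition of $ACUNh$. Its irreducible terms are
\begin{enumerate}
\item the terms $ACh$-equal to a distributed term, if $\Delta=ACh$;
\item the distributed terms, if $\Delta=AC$ and $h(x+y)$ is reducible;
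\item the nested terms, if $\Delta=AC$ and $h(x+y)$ is irreducible.
\end{enumerate}
The irreducible terms of $(G_1',AC)$ are the nested $AGh$-terms.
\end{lemma}
\begin{proof}
Let $t$ be irreducible. In case~2, no $h$ in $t$ is applied to a sum, and in case~1 this holds for a term $ACh$-equal to $t$. Lemma~\ref{lem:cancel}, applied to that term and its subterms, shows that it is distributed. In case~3, $h(x)+h(y)$ is reducible, since it has the same value as $h(x+y)$ and is not $AC$-equal to it. So each sum in $t$ has at most one summand with top symbol $h$, and $t$ is nested by Lemma~\ref{lem:cancel}. The same holds for $G_1'$, whose rules allow $-$ only directly above an atomic term.

Conversely, a term of the stated form and its normal form have the same value and the same form. Hence they are $\Delta$-equal. \qed
\end{proof}

For $ACUNh$ it therefore suffices to consider $R_2$, $R_1$ and $R_1'$. For these systems and for $G_1'$, normal forms can be computed in polynomial time, by computing the values of the subterms from the bottom up. The next lemma is read off from Lemma~\ref{lem:shape}.

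\begin{lemma}\label{lem:local}
For $R_2$, $R_1$, $R_1'$ and $G_1'$, a free symbol applied to irreducible terms gives an irreducible term. If $u$ and $v$ are irreducible, with values $U$ and $V$, then $u+v$, $h(u)$ and $-u$ are irreducible exactly under the following \emph{local conditions}.
\begin{itemize}
\item For $u+v$ in $R_2$ and $R_1$: $U,V\neq0$ and $\supp(U)\cap\supp(V)=\emptyset$.
\item For $u+v$ in $R_1'$ and $G_1'$: $U,V\neq0$, one of $U,V$ has degree zero, and for every atom $\alpha$ the product $U^\alpha(0)V^\alpha(0)$ is zero (for $R_1'$) or nonnegative (for $G_1'$).
\item For $h(u)$ in $R_2$, $R_1'$ and $G_1'$: $U\neq 0$.
\item For $h(u)$ in $R_1$: $U$ is a monomial.
\item For $-u$ in $G_1'$: $U$ is an atom.
\end{itemize}
\end{lemma}

Call $\sigma$ \emph{normalized} if every $x\sigma$ is irreducible. For such a $\sigma$, induction on $t$ shows that $t\sigma$ is irreducible if and only if the local condition holds at every position of $t$ that carries $+$, $h$ or $-$.

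\begin{example}
The equation $h(x)+b\aeq x+y$ of~\cite{LMMNR} has, for $R_2$, the solutions $x\mapsto b+h(b)+\cdots+h^{i-1}(b)$, $y\mapsto h^i(b)$ for all $i\ge1$. For $R_1'$ one of the two summands must have degree zero, so only $i=1$ survives.
\end{example}

\section{Decision Procedures for General Asymmetric Unification}\label{sec:dec}

In this section the rewrite system is $R_2$, $R_1$, $R_1'$ or $G_1'$. Let $\mathcal S=\{s_1\aeq t_1,\ldots,s_k\aeq t_k\}$, where we may assume that each $t_i$ is irreducible. Let $T$ consist of $0$ and all subterms of $\mathcal S$. We may restrict attention to normalized unifiers: if $x$ occurs in some $t_i$ then $x\sigma$ is already irreducible, and otherwise only its value matters.

\subsection{Removing the free symbols}

\begin{definition}
An \emph{abstract solution} of $\mathcal S$ is a finite linearly ordered set $A$ with a map $\nu$ from $T$ to the free $K[h]$-module with basis $A$, such that the following hold for terms in $T$.
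\begin{description}
\item[(A1)] $\nu(0)=0$, $\nu(u+v)=\nu(u)+\nu(v)$, $\nu(h(u))=h\nu(u)$ and $\nu(-u)=-\nu(u)$.
\item[(A2)] $\nu(s_i)=\nu(t_i)$ for all $i$.
\item[(A3)] If $u=f(u_1,\ldots,u_r)$ with $f$ free, then $\nu(u)\in A$, and $\nu(u_j)^\alpha=0$ for all $j$ and all $\alpha\geq\nu(u)$.
\item[(A4)] If $u=f(u_1,\ldots,u_r)$ and $v=g(v_1,\ldots,v_{r'})$ with $f,g$ free, then $\nu(u)=\nu(v)$ if and only if $f=g$ and $\nu(u_j)=\nu(v_j)$ for all $j$.
\item[(A5)] For every subterm $u+v$, $h(u)$ or $-u$ of some $t_i$, the local condition holds with $U=\nu(u)$ and $V=\nu(v)$, the elements of $A$ serving as atoms.
\end{description}
\end{definition}

\begin{lemma}\label{lem:abstract}
$\mathcal S$ has an asymmetric unifier if and only if it has an abstract solution with $|A|\le|T|^2$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a normalized asymmetric unifier. Put into $A$ the atom $\val{u\sigma}$ for each $u\in T$ with a free top symbol. For each pair $u,v\in T$ with $\val{u\sigma}\neq\val{v\sigma}$, add one atom at which these values differ. Then $|A|\le|T|^2$. Order $A$ by the nesting depth of free symbols, breaking ties arbitrarily. Let $\nu(u)$ be $\val{u\sigma}$ with all components outside $A$ deleted.

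Conditions (A1)--(A3) are immediate. By the choice of $A$, we have $\nu(u)=\nu(v)$ if and only if $\val{u\sigma}=\val{v\sigma}$, which gives (A4). Since $0\in T$, nonzero values of terms in $T$ remain nonzero. In particular, those that are monomials or atoms are unchanged. The other parts of the local conditions are preserved by deleting components. Hence (A5) holds.

Conversely, let $(A,\nu)$ be an abstract solution. We define a map $\iota$ from $A$ to atoms by induction along the order, extending it linearly. If $\alpha=\nu(f(u_1,\ldots,u_r))$ for a term of $T$ with $f$ free, let
\[\iota(\alpha)=f(\iota\nu(u_1),\ldots,\iota\nu(u_r)).\]
By (A3) this uses only smaller elements, and by (A4) it does not depend on the term chosen. Map each remaining element of $A$ to its own new variable.

The map $\iota$ is injective. Otherwise take the least $\beta$ such that $\iota(\alpha)=\iota(\beta)$ for some $\alpha<\beta$. Then $\alpha=\nu(f(u_1,\ldots,u_r))$ and $\beta=\nu(f(v_1,\ldots,v_r))$, where $\iota\nu(u_j)=\iota\nu(v_j)$ for all $j$. These arguments involve only elements below $\beta$, on which $\iota$ is injective. So $\nu(u_j)=\nu(v_j)$ for all $j$, and (A4) gives $\alpha=\beta$, a contradiction.

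Let $x\sigma$ be an irreducible term with value $\iota\nu(x)$. By induction, $\val{u\sigma}=\iota\nu(u)$ for all $u\in T$, so $\sigma$ is a unifier by (A2). An injective renaming of atoms preserves the local conditions. Thus each $t_i\sigma$ is irreducible by (A5). \qed
\end{proof}

Next we split the search for $\nu$ into one problem for each $\alpha\in A$.

\begin{definition}
A \emph{coefficient system} is a finite set of constraints of the following forms on unknowns that range over $K[h]$:
\begin{description}
\item[(C1)] $p=0$, \ $p=1$, \ $p=q$, \ $p=q+r$, \ $p=-q$, \ $p=hq$;
\item[(C2)] $p\neq q$;
\item[(C3)] $\supp(p)\cap\supp(q)=\emptyset$, \ $|\supp(p)|\le1$ \ (only for $K=\ZZ_2$);
\item[(C4)] $p\in K$, \ $p(0)=0$, and for $K=\ZZ$ also $p(0)\ge0$, \ $p(0)\le0$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:split}
A nondeterministic polynomial-time algorithm produces from $\mathcal S$ a list of coefficient systems such that $\mathcal S$ has an asymmetric unifier if and only if, for some run that does not reject, all systems in the list are solvable. For $R_2$ and $R_1$ the systems contain no constraints (C4). For $R_1'$ and $G_1'$ they contain no constraints (C3).
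\end{lemma}
\begin{proof}
Guess an ordered set $A$ with $|A|\le|T|^2$. The system for $\alpha\in A$ has an unknown for each $\nu(u)^\alpha$, $u\in T$, and one further unknown, set equal to $1$. Condition (A1) becomes a set of constraints (C1). For each pair of unknowns in a system, guess whether they are equal, and record the guess as a constraint (C1) or (C2).

These guesses determine whether (A2)--(A4) hold. They also determine whether a given $\nu(u)$ is nonzero, whether it is an atom, and how many nonzero components it has. Reject if they violate (A2)--(A4) or one of the local conditions ``$U\neq0$'' and ``$U$ is an atom''.

The remaining local conditions are imposed on each component. Disjointness of supports gives constraints (C3). For ``$U$ is a monomial'', check that exactly one component is nonzero and require its support to have size at most one. For a sum in $R_1'$ or $G_1'$, guess which argument has degree zero. Then, for each $\alpha$, guess which of the two constant coefficients is zero (for $R_1'$), or whether both are nonnegative or both nonpositive (for $G_1'$). This gives constraints (C4). The claim now follows from Lemma~\ref{lem:abstract}. \qed
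\end{proof}

\subsection{Solving coefficient systems}

As in~\cite{RGN,LMMNR}, we regard an assignment to $m$ unknowns as a sequence of columns $c_0,c_1,\ldots\in K^m$, all but finitely many of them zero. The entry $c_i[p]$ is the coefficient of $h^i$ in $p$.

The constraints (C1) and (C4) amount to conditions on $c_0$, together with
\[(c_i,c_{i+1})\in\rho\qquad\text{for all } i\ge0,\]
where $\rho\subseteq K^m\times K^m$ is defined by homogeneous linear equations with coefficients of absolute value at most $2$. For instance, $p=hq$ says that $c_0[p]=0$ and $c_{i+1}[p]=c_i[q]$. Both $p=1$ and $p\in K$ contribute the equation $c_{i+1}[p]=0$ to $\rho$. Note that $(0,0)\in\rho$.

\begin{theorem}\label{thm:pspace}
General asymmetric unification modulo $(R_2,ACh)$ and modulo $(R_1,AC)$ is in PSPACE.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:split} and treat the systems one after another. Guess the columns one at a time, storing only the current and the previous one. This suffices to check (C1) and disjointness of supports. For each constraint $|\supp(p)|\le1$, one bit records whether a nonzero coefficient has been seen, and we reject on seeing a second. For each disequation, one bit records whether the two sides have differed. Accept the system after a zero column if all bits of the latter kind are set; the sequence can then be continued by zero columns. This takes nondeterministic polynomial space, and Savitch's theorem~\cite{Savitch} completes the proof. \qed
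\end{proof}

For $K=\ZZ$ there are infinitely many possible columns, so this search does not give a decision procedure. We use instead that the sign conditions concern only $c_0$.

\begin{lemma}\label{lem:degree}
A solvable coefficient system without constraints (C3) has a solution whose degree is bounded by a fixed polynomial in the size of the system.
\end{lemma}
\begin{proof}
A \emph{path} of length $j$ is a sequence of $j+1$ columns in which consecutive pairs lie in $\rho$. Let $W_j\subseteq K^m$ be the submodule of columns from which some path of length $j$ leads to $0$. Then
\[W_0=\{0\},\qquad W_{j+1}=\{c\mid (c,c')\in\rho\text{ for some }c'\in W_j\}.\]
The chain is increasing because $(0,0)\in\rho$. Once two consecutive members agree, it is constant. We first show that it is constant from a polynomially bounded index $D$ on.

Let $\mathbb F$ be $\ZZ_2$ if $K=\ZZ_2$, and $\QQ$ if $K=\ZZ$. Define $\overline W_j$ in the same way, using paths over $\mathbb F$. By dimension, this chain is constant from $j=m$ on. So for $K=\ZZ_2$ we take $D=m$.

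For $K=\ZZ$, clearing denominators gives $\overline W_j=\QQ W_j$. Hence every $W_j$ is contained in the lattice $\Lambda=\ZZ^m\cap\QQ W_m$. Now $W_m$ is a projection of the integer kernel of an integer matrix of polynomial size. A basis of such a kernel is computable in polynomial time~\cite[Chap.~5]{Schrijver}, so $W_m$ has generators of polynomial bit size. Choose among them a maximal linearly independent set, with $r$ elements. If $r=0$ then $\Lambda=W_m$. Otherwise the lattice they generate has index in $\Lambda$ equal to the greatest common divisor of their $r\times r$ minors. In either case $[\Lambda:W_m]\le2^b$ with $b$ polynomially bounded. For $j\ge m$, each strict inclusion $W_j\subset W_{j+1}$ at least halves the index in $\Lambda$. We may therefore take $D=m+b$.

Let $c=(c_0,c_1,\ldots)$ be a solution. Then $c_0\in W_D$, so there is a path $c^*$ of length $D$ from $c_0$ to $0$. Continued by zero columns, it satisfies (C1) and (C4).

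Suppose that $c^*$ violates a disequation $p\neq q$. The sequence $d=c-c^*$ has consecutive pairs in $\rho$, starts with $0$ and is eventually $0$. It has a column $d_i$ with $d_i[p]\neq d_i[q]$. Over $\mathbb F$ there is a path of length $m$ from $d_i$ to $0$. The dimension argument for the converse of $\rho$ gives a path of length $m$ from $0$ to $d_i$. Join the two paths and, if $K=\ZZ$, multiply by a common denominator. We obtain a path over $K$ of length $2m$ from $0$ to $0$ that contains a column in which $p$ and $q$ differ.

Append one such loop to the end of the path $c^*$ for each violated disequation. The result satisfies all the constraints. Its length is at most $D+2me$, where $e$ is the number of disequations. \qed
\end{proof}

\begin{theorem}\label{thm:np}
General asymmetric unification is NP-complete for the decomposition $(G_1',AC)$ of $AGh$ and for the decomposition $(R_1',AC)$ of $ACUNh$.
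\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:split}. By Lemma~\ref{lem:degree}, only polynomially many coefficients have to be found in each system. For $K=\ZZ_2$ we guess them. For $K=\ZZ$ we guess, for each disequation, a coefficient at which the two sides differ and which side is larger there. What remains is a system of linear equations and inequalities of polynomial size over the integers. Solvability of such systems is in NP~\cite[Chaps.~17--18]{Schrijver}.

For hardness, the reduction from 3-colorability in~\cite{RGN} applies unchanged. For each edge $\{i,j\}$ of a graph, take the equation $a+b+c\aeq y_i+y_j+z_{ij}$. The instantiated right-hand side must be $AC$-equal to $a+b+c$. So the equation says exactly that its three variables receive the three constants in some order. \qed
\end{proof}

\section{PSPACE-Hardness with Two Variables}\label{sec:hard}

We encode a word by the gaps between the exponents of a single polynomial. The variable $x$ holds this polynomial. A second variable $y$ holds a multiple of it, whose coefficients carry out the necessary parity checks.

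\paragraph{A problem on words.} An instance consists of an alphabet $\Gamma=\{1,\ldots,g\}$, irreflexive relations $H,V\subseteq\Gamma\times\Gamma$, a number $w\ge1$ in unary, and disjoint sets $I,J\subseteq\Gamma$. We call the pairs in $H$ \emph{edges}. No edge may end in $I$ or start in $J$. A word $\tau_0\cdots\tau_N$ is \emph{legal} if $\tau_0\in I$, $\tau_N\in J$, and
\[(\tau_i,\tau_{i+1})\in H,\qquad(\tau_i,\tau_{i+w})\in V\]
whenever these pairs exist.

The existence of a legal word is PSPACE-hard, by reduction from corridor tiling~\cite{Chlebus}. That PSPACE-complete problem asks, given tiles with horizontal and vertical compatibility relations and a first and a last row of width $w\ge2$, whether the two rows can be joined by a tiling of some height. For the reduction, a letter records a tile, a column, the parity of the row, and whether the row is first, inner or last. In the first and last rows only the prescribed tiles are allowed. The relation $H$ passes to the next cell in reading order and checks horizontal compatibility within a row. The relation $V$ requires vertical compatibility and opposite parity. The sets $I$ and $J$ consist of the letters for the first and the last cell. Both relations are irreflexive, and the tilings are the legal words read row by row.

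\paragraph{Words as sets of integers.} Put
\[\kappa(i)=i+2gi^2,\qquad B=\kappa(g),\qquad L=2(g+1)B.\]
For $i,j\in\Gamma$ we have $|\kappa(j)-\kappa(i)|<B$. If $i\ne j$, this difference is nonzero and determines the pair $(i,j)$. Indeed, its residue modulo $2g$ determines $j-i$, and it then determines $j^2-i^2$ and hence $i+j$. This is a variant of the Sidon sets of Erd\H{o}s and Tur\'an~\cite{ET}.

The \emph{gap} of an edge $e=(i,j)$ is $\gamma(e)=L+\kappa(j)-\kappa(i)$. Gaps are positive, and distinct edges have distinct gaps. Define sets of offsets $D_0,\ldots,D_g$ by
\begin{align*}
D_0&=\{0\}\cup\{-\gamma(e)\mid e\in H\}\cup\{\gamma(e)\mid e\text{ ends in }J\},\\
D_k&=\{\gamma(e)\mid e\text{ ends in }k\}\cup\{-\gamma(e)\mid e\text{ starts in }k\}
\quad\text{for }k\in\Gamma\setminus(I\cup J),
\end{align*}
and $D_k=\emptyset$ for $k\in I\cup J$. Let $F$ be the set of the following \emph{forbidden differences}:
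\begin{description}
\item[(F1)] $1,\ldots,2B$;
\item[(F2)] $wL+\delta$, where $|\delta|<B$ and $\delta\notin\{\kappa(j)-\kappa(i)\mid(i,j)\in V\}$;
\item[(F3)] $|2B(k-l)-d|$, where $k\neq l$ lie in $\{0,\ldots,g\}$ and $d\in D_l$.
\end{description}
Every offset is at distance less than $B$ from a multiple of $L$. For $k\ne l$, the number $2B(k-l)$ is at distance at least $2B$ from every multiple of $L$. So the numbers in (F3) are at distance more than $B$ from every multiple of $L$. In particular, all members of $F$ are positive.

\begin{definition}
A finite nonempty set $X\subseteq\NN$ is \emph{good} if no difference of two of its elements lies in $F$, and the number
\[\#_k(n)=|\{d\in D_k\mid n-d\in X\}|\]
is even for all $n\in X$ and all $k\in\{0,\ldots,g\}$.
\end{definition}

\begin{lemma}\label{lem:good}
A good set exists if and only if a legal word exists.
\end{lemma}
\begin{proof}
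Given a legal word $\tau_0\cdots\tau_N$, let $X$ consist of the numbers $n_i=iL+\kappa(\tau_i)$. A positive difference $n_j-n_i$ is at distance less than $B$ from the positive multiple $(j-i)L$, so it is not in (F1) or (F3). It could be in (F2) only if $j-i=w$, and then $(\tau_i,\tau_j)\in V$ excludes this.

Similarly, $n_j-n_i=\gamma(e)$ holds exactly when $j=i+1$ and $e=(\tau_i,\tau_{i+1})$. Let $k\in\Gamma\setminus(I\cup J)$. If $\tau_i=k$ then $0<i<N$ and $\#_k(n_i)=2$; otherwise $\#_k(n_i)=0$. Finally, $\tau_i\in J$ holds exactly when $i=N$, and $N\ge1$. So $\#_0(n_i)=2$ for every $i$, and $X$ is good.

Conversely, let $X$ be good. Call a pair $(n,n')$ of elements of $X$ an \emph{$e$-step} if $n'-n=\gamma(e)$. Any two gaps differ by less than $2B$. By (F1), at most one step leaves each element and at most one step enters it. There is at least one step, since $0\in D_0$ and $\#_0(n)$ is even for $n\in X$.

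Suppose that an $e$-step enters $n$ and that $e$ ends in a letter $k\notin J$. Then $k\notin I$, and $\gamma(e)$ contributes to $\#_k(n)$. Some other offset must contribute as well. It is negative, since no second step enters $n$. Hence an $e'$-step leaves $n$, where $e'$ starts in $k$. In the same way, a step whose edge starts in a letter $k\notin I$ is preceded by a step whose edge ends in $k$.

Since $X$ is finite, extending a step in both directions gives elements $n_0<\cdots<n_N$ of $X$ and a word $\tau_0\cdots\tau_N$ with $\tau_0\in I$ and $\tau_N\in J$, such that $(n_i,n_{i+1})$ is a $(\tau_i,\tau_{i+1})$-step for each $i<N$. Adding gaps, we get
\[n_{i+w}-n_i=wL+\kappa(\tau_{i+w})-\kappa(\tau_i).\]
By (F2), $\kappa(\tau_{i+w})-\kappa(\tau_i)$ is the difference belonging to a pair in $V$. As $V$ is irreflexive, this difference determines the pair. Thus $(\tau_i,\tau_{i+w})\in V$ and the word is legal. \qed
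\end{proof}

\paragraph{The unification problem.} Put $m_k=L+B+2Bk$ for $0\le k\le g$, and
\[q=\sum_{l=0}^{g}\ \sum_{d\in D_l}h^{m_l+d}\ \in\ \ZZ_2[h].\]
All exponents are nonnegative. The exponent $m_0$ arises only from $l=d=0$, because the numbers in (F3) are nonzero. Hence $q\neq0$. Write $q(x)$ for the sum of the terms $h^j(x)$ with $h^j\in\supp(q)$. Let $\mathcal S$ consist of the equations
\begin{align*}
q(x)&\aeq y,\\
x+h^f(x)&\aeq x+h^f(x) &&(f\in F),\\
h^{m_k}(x)+y&\aeq h^{m_k}(x)+y &&(0\le k\le g).
\end{align*}
The right-hand sides are irreducible. All exponents are $O(wg^4)$, so $\mathcal S$ can be written down in polynomial time.

\begin{lemma}\label{lem:enc}
$\mathcal S$ has an asymmetric unifier modulo $(R_2,ACh)$ if and only if a good set exists.
\end{lemma}
\begin{proof}
Let $X\subseteq\NN$ be finite, with characteristic function $\chi$, and let $p=\sum_{n\in X}h^n$. The supports of $p$ and $h^fp$ are disjoint exactly when $f$ is not a difference of elements of $X$. Assume this for all $f\in F$, and let $n\in X$. The coefficient of $h^{n+m_k}$ in $qp$ is
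\[\sum_{l=0}^{g}\ \sum_{d\in D_l}\chi\big(n+2B(k-l)-d\big)\pmod 2.\]
The terms with $l\neq k$ vanish by (F3), so this coefficient is $\#_k(n)$ modulo $2$. Consequently $X$ is good if and only if
\begin{equation}\label{eq:good}
p\neq0,\quad \supp(p)\cap\supp(h^fp)=\emptyset,\quad \supp(h^{m_k}p)\cap\supp(qp)=\emptyset
\end{equation}
for all $f\in F$ and all $k$.

If (\ref{eq:good}) holds, let $z$ be a new variable and map $x$ and $y$ to irreducible terms with values $pz$ and $qpz$. Both values are nonzero, so this is an asymmetric unifier by Lemma~\ref{lem:local}. Conversely, let $\sigma$ be an asymmetric unifier. By Lemma~\ref{lem:local}, some component $p=\val{x\sigma}^\alpha$ is nonzero. The first equation gives $\val{y\sigma}^\alpha=qp$, and the local conditions for the other equations give (\ref{eq:good}). \qed
\end{proof}

\begin{theorem}\label{thm:complete}
General asymmetric unification modulo $(R_2,ACh)$ and modulo $(R_1,AC)$ is PSPACE-complete. Both problems are PSPACE-hard without free symbols, and for $(R_2,ACh)$ this holds with two variables.
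\end{theorem}
\begin{proof}
For $R_2$, combine Theorem~\ref{thm:pspace} with Lemmas~\ref{lem:good} and~\ref{lem:enc}. For $R_1$, replace each summand $h^j(x)$, $j\ge1$, on a right-hand side of $\mathcal S$ by a new variable $x_j$, and add the equation $h^j(x)\aeq x_j$. The symbol $h$ no longer occurs on the right. The local condition for sums is the same in $R_1$ and $R_2$, so the proof of Lemma~\ref{lem:enc} applies to the new problem. \qed
\end{proof}

The number of variables cannot be lowered unless $\mathrm P=\mathrm{PSPACE}$.

\begin{proposition}
Asymmetric unification modulo $(R_2,ACh)$ is decidable in polynomial time for problems with one variable in which all free symbols are constants.
\end{proposition}
\begin{proof}
Write $\val{s_i}+\val{t_i}=p_ix+U_i$, where $p_i\in\ZZ_2[h]$ and $U_i$ is ground. Suppose all $p_i$ are zero. If all $U_i$ are zero, the identity is an asymmetric unifier, and otherwise there is no unifier. If some $p_i$ is nonzero, the equation $p_i\val{x\sigma}=U_i$ leaves at most one value for $x\sigma$. We find it by polynomial division in each component, and test it against all equations and local conditions. \qed
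\end{proof}

\section{Undecidability for Abelian Groups with a Homomorphism}\label{sec:undec}

In this section $(R,\Delta)$ is an arbitrary decomposition of $AGh$ such that either $\Delta=ACh$, or $\Delta=AC$ and $h(x+y)$ is reducible. The systems $G_2$ and $G_1$ are examples. We assume nothing about where the rules put the symbol $-$, and the only free symbols that we need are constants.

\begin{lemma}\label{lem:positive}
Every nonempty sum of terms $h^i(\alpha)$, where each $\alpha$ is a variable or a free constant and repetitions are allowed, is irreducible.
\end{lemma}
\begin{proof}
Let $s$ be such a sum and let $t$ be a normal form of $s$. The value of $t$ is nonzero and has nonnegative coefficients. By Lemma~\ref{lem:cancel}, every leaf of $t$ is positive and is a variable or a constant, and $0$ does not occur in $t$.

Suppose that $t$ contains the symbol $-$, and take an outermost subterm $-u$. Since all leaves are positive, each leaf of $u$ lies below a further $-$ inside $u$. Hence $u=C[-v_1,\ldots,-v_r]$, where the context $C$ is built from $+$, $h$ and $r\ge1$ holes. For distinct variables $y_1,\ldots,y_r$, the term $-C[-y_1,\ldots,-y_r]$ is irreducible, because $-u$ is an instance of it. It has the same value as $C[y_1,\ldots,y_r]$, and the two terms are not $\Delta$-equal. Therefore
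\[C[y_1,\ldots,y_r]\ \to^+_{R/\Delta}\ -C[-y_1,\ldots,-y_r].\]
The right-hand side contains an instance of the left-hand side, which contradicts termination.

So $t$ is built from $+$, $h$, variables and free constants. Distributing $h$ over $+$ turns $t$ into a term $AC$-equal to $s$. If $\Delta=ACh$, this shows $t=_\Delta s$. In the other case no $h$ in $t$ is applied to a sum, so again $t=_\Delta s$. \qed
\end{proof}

Lemma~\ref{lem:cancel} shows that the summands of an irreducible sum never have coefficients of opposite signs. We use this to force the unknowns of a linear system to be nonnegative. Lemma~\ref{lem:positive} will show that no nonnegative solution is lost.

\begin{theorem}\label{thm:undec}
Asymmetric $AGh$-unification with one free constant is undecidable for every decomposition modulo $ACh$, and for every decomposition modulo $AC$ in which $h(x+y)$ is reducible.
\end{theorem}
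\begin{proof}
Narendran~\cite{Nar96} proved that it is undecidable whether a finite system
\begin{equation}\label{eq:lin}
\sum_{j=1}^{n}p_{kj}X_j=b_k\qquad(1\le k\le m),
\end{equation}
with $p_{kj},b_k\in\ZZ[h]$, has a solution $X_1,\ldots,X_n\in\NN[h]$. Given such a system, let $a$ be a free constant and let $\ell_k$ be a term with value $\sum_jp_{kj}x_j-b_ka$. Consider the equations
\begin{align}
a+h(u)&\aeq u+u',\label{eq:u}\\
h(y)\aeq y',\qquad y+u&\aeq y'+y'',\label{eq:y}\\
a+h(x_j)\aeq x_j',\qquad y&\aeq x_j'+z_j &&(1\le j\le n),\label{eq:x}\\
\ell_k&\aeq 0 &&(1\le k\le m).\label{eq:l}
\end{align}
The right-hand sides in (\ref{eq:u})--(\ref{eq:x}) are irreducible by Lemma~\ref{lem:positive}. The term $0$ is irreducible too, since by Lemma~\ref{lem:cancel} its normal form has no leaves and must be $0$ itself.

Let $\sigma$ be an asymmetric unifier, and write $s[i]$ for the coefficient of $h^ia$ in $\val{s\sigma}$. For an equation $s\aeq v+v'$, Lemma~\ref{lem:cancel} shows that $v[i]$ and $v'[i]$ do not have opposite signs. Their sum is $s[i]$. Hence
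\begin{equation}\label{eq:sign}
s[i]\ge0\quad\text{implies}\quad v[i]\ge0 .
\end{equation}

In (\ref{eq:u}), the left-hand side has coefficient $1$ in degree $0$ and coefficient $u[i]$ in degree $i+1$. By (\ref{eq:sign}) and induction on $i$, all $u[i]$ are nonnegative.

In (\ref{eq:y}) we have $y'[i+1]=y[i]$. If $y[i+1]\ge0$, then $y[i+1]+u[i+1]\ge0$, and (\ref{eq:sign}) gives $y[i]\ge0$. Since $y[i]=0$ for all large $i$, downward induction shows that all $y[i]$ are nonnegative.

Now (\ref{eq:x}) and (\ref{eq:sign}) give $x_j[i]=x_j'[i+1]\ge0$. By (\ref{eq:l}), the components $\val{x_j\sigma}^a$ form a solution of (\ref{eq:lin}) in $\NN[h]$.

Conversely, let $X_1,\ldots,X_n\in\NN[h]$ solve (\ref{eq:lin}). For an integer $N\ge2$ put
\[U=\sum_{i=0}^{N-1}h^i,\qquad Y=\sum_{i=0}^{N-1}(N-1-i)h^i .\]
Then $1+hU=U+h^N$ and $Y+U=hY+N$. Take $N$ so large that each $Z_j=Y-(1+hX_j)$ is a nonzero element of $\NN[h]$. Give the variables
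\[u,\quad u',\quad y,\quad y',\quad y'',\quad x_j,\quad x_j',\quad z_j\]
the values
\[Ua,\quad h^Na,\quad Ya,\quad hYa,\quad Na,\quad X_ja,\quad(1+hX_j)a,\quad Z_ja,\]
respectively, writing each nonzero value as a sum of terms $h^i(a)$. All equations then hold modulo $AGh$. Every instantiated right-hand side is $0$ or a nonempty sum of terms $h^i(a)$, and so is irreducible by Lemma~\ref{lem:positive}. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the complexity of general asymmetric $ACUNh$-unification for all decompositions modulo $AC$ or $ACh$. For $AGh$, the extension modulo $ACh$ proposed in~\cite{LMMNR} is undecidable whatever rules are chosen, while the collecting system $G_1'$ modulo $AC$ gives an NP-complete problem. The difference lies in what irreducibility of a sum says about coefficients. With $G_1'$ it compares signs only in degree zero. In the undecidable cases it can enforce the same sign through arbitrarily many degrees.

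Two questions remain. We have not classified the decompositions of $AGh$ modulo $AC$ in which $h(x+y)$ is irreducible but the symbol $-$ is placed differently than in $G_1'$. Also, our procedures only decide solvability. A description of complete sets of asymmetric unifiers for $G_1'$ would be the next step toward using it in protocol analysis.

\begin{thebibliography}{13}

\bibitem{Asch}
Aschenbrenner, M.: Ideal membership in polynomial rings over the integers. J. Amer. Math. Soc. 17, 407--441 (2004)

\bibitem{BS96}
Baader, F., Schulz, K.U.: Unification in the union of disjoint equational theories: combining decision procedures. J. Symb. Comput. 21, 211--243 (1996)

\bibitem{BaaderSnyder}
Baader, F., Snyder, W.: Unification theory. In: Handbook of Automated Reasoning, pp. 445--532. Elsevier and MIT Press (2001)

\bibitem{Chlebus}
Chlebus, B.S.: Domino-tiling games. J. Comput. Syst. Sci. 32, 374--392 (1986)

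\bibitem{Dong}
Dong, R.: Linear equations with monomial constraints and decision problems in abelian-by-cyclic groups. arXiv:2406.08480 (2024)

\bibitem{Erbatur13}
Erbatur, S., Escobar, S., Kapur, D., Liu, Z., Lynch, C., Meadows, C., Meseguer, J., Narendran, P., Santiago, S., Sasse, R.: Asymmetric unification: a new unification paradigm for cryptographic protocol analysis. In: CADE-24. LNCS 7898, pp. 231--248. Springer (2013)

\bibitem{Erbatur14}
Erbatur, S., Kapur, D., Marshall, A.M., Meadows, C., Narendran, P., Ringeissen, C.: On asymmetric unification and the combination problem in disjoint theories. In: FoSSaCS 2014. LNCS 8412, pp. 274--288. Springer (2014)

\bibitem{ET}
Erd\H{o}s, P., Tur\'an, P.: On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16, 212--215 (1941)

\bibitem{LMMNR}
Lynch, C., Marshall, A.M., Meadows, C., Narendran, P., Ravishankar, V.: On asymmetric unification for the theory of XOR with a homomorphism. arXiv:1907.00227 (2019)

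\bibitem{Nar96}
Narendran, P.: Solving linear equations over polynomial semirings. In: LICS 1996, pp. 466--472. IEEE Computer Society (1996)

\bibitem{RGN}
Ravishankar, V., Gero, K.A., Narendran, P.: Asymmetric unification and disunification. arXiv:1706.05066 (2017)

\bibitem{Savitch}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. 4, 177--192 (1970)

\bibitem{Schrijver}
Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\end{thebibliography}

\appendix

\section{Convergence of the Six Rewrite Systems}\label{app}

Convergence of $R_2$ is proved in~\cite{LMMNR}. We check all six systems together, in the presence of free symbols.

\begin{lemma}
The systems $R_2$ and $G_2$ modulo $ACh$, and $R_1$, $G_1$, $R_1'$ and $G_1'$ modulo $AC$, are decompositions.
\end{lemma}
\begin{proof}
The rules are valid in the respective theories. For termination, interpret terms in the integers greater than $1$. Interpret $0$ by $2$, a free symbol by $2$ plus the sum of its arguments, and the other symbols as follows.
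\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c|c|c}
 & $x+y$ & $h(x)$ & $-x$\\ \hline
$R_1$, $G_1$ & \ $x+y+1$\ \ & $x^2$ & $2x$\\
$R_1'$, $G_1'$ & $x+y+1$ & \ $x+1$\ \ & $2x$\\
$R_2$, $G_2$ (first) & $x+y$ & $x$ & $x^2$\\
$R_2$, $G_2$ (second)\ \ & $x+y$ & $2x$ & \ $x+1$
\end{tabular}
\end{center}
Each interpretation is strictly monotone and respects the corresponding $\Delta$. In the first two rows, every rule is strictly decreasing. For $R_2$ and $G_2$, the rules $h(0)\to0$ and $h(-x)\to-h(x)$ preserve the first interpretation and decrease the second, and all other rules decrease the first. Hence all six relations terminate.

Now let $s$ and $t$ be irreducible and have the same value. We show $s=_\Delta t$ by induction on the nesting depth of free symbols in $s$ and $t$. By the induction hypothesis, applied to their arguments, any two leaves of $s$ or $t$ with the same value are $\Delta$-equal.

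For $R_2$ and $G_2$, first distribute $h$ over $+$, which does not change the $ACh$-class. For $R_1$, $R_2$, $G_1$ and $G_2$, the rules then show that each of $s,t$ is $0$ or a sum of terms $h^i(u)$ and $-h^i(u)$ with $u$ atomic. For $R_1'$ and $G_1'$, they show that $-$ is applied only to atomic terms, that $0$ is not an argument of $+$ or $h$, and that each sum has at most one summand with top symbol $h$.

In every case, two leaves of the same degree belong to summands of the same sum. If they cancelled, the rule $x+x\to0$ or $x+(-x)\to0$ would apply. So the common value determines, in each degree, the signed leaves and their multiplicities up to $\Delta$. These determine the term up to $\Delta$. \qed
\end{proof}

\end{document}
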